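# Equivalence of Gate Functions: A Proof without Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract**

DasGupta and Schnitger showed that, for circuits of size $s$ and error $2^{-s}$, the standard sigmoid is equivalent to the exponential function, the logarithm, and all non-polynomial rational functions and roots. They derived this from a general theorem on the simulation of splines. We give a simpler, self-contained proof of both results.

The original argument obtains the binary threshold from a convergent Riemann sum. We observe that convergence is unnecessary: a sum of dilates with a fixed ratio stays between two positive constants, and a majority vote does the rest. Polynomials come from a single finite-difference identity. The hypotheses of the general theorem become weaker, and Newman's approximation of $|x|$ follows with its root-exponential rate.

## 1 Introduction.

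Our subject is the effect of the gate function on what a small feedforward network can approximate. We begin with the model of (DasGupta and Schnitger, 1992).

For a class $\Gamma$ of real functions, a *$\Gamma$-circuit* $C$ is a directed acyclic graph with one sink, whose sources hold the coordinates of $x\in[-1,1]^m$. Every other vertex $v$ forms a combination $s_v(x)=\sum_i w_iy_i-t_v$ of the values $y_i$ of its predecessors, with *weights* $w_i$ and *threshold* $t_v$. At the sink this combination is the output $f_C(x)$. The remaining vertices, the *gates*, pass on $\gamma_v(s_v(x))$ for some $\gamma_v\in\Gamma$.

The *size* of $C$ counts the vertices other than sources, and its *depth* is the length of a longest path. It has *Lipschitz-bound* $L$ if no weight or threshold exceeds $L$ in absolute value and each gate is $L$-Lipschitz on the set of inputs it receives. In a *spline circuit* of size $s$, each gate is continuous and has at most two polynomial pieces of degree at most $s$. Its coefficients, weights and thresholds are bounded by $2^s$.

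Particular gate functions have been compared many times since, notably rational functions against piecewise linear or smooth ones (Telgarsky, 2017; Boullé *et al.*, 2020; Tang and Townsend, 2026). These works draw on the rational approximations of Newman or Zolotarev, and they let the depth or the degree of the gates grow with the accuracy. Sharp rates for sums of Gaussians are obtained by quadrature in (Darrow, 2026). For the full equivalence theorem, with fixed gates and a constant factor in depth, we know of no proof besides the original one.

**Definition 1.1** *The class $\Gamma_1$ simulates $\Gamma_2$ if the following holds for some constant $k$ and all $n\ge2$. Let $C$ be a $\Gamma_2$-circuit of size at most $n$, depth $d$ and Lipschitz-bound $2^n$, with $m\le 2^n$ inputs. Then some $\Gamma_1$-circuit $D$ of size at most $n^k$, depth at most $kd$ and Lipschitz-bound $2^{n^k}$ satisfies*
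$$|f_C(x)-f_C(0)-f_D(x)|\le 2^{-n}\qquad\text{for all }x\in[-1,1]^m.$$
*Two classes are equivalent if each simulates the other.*

The choice $n=s$ gives the error model $2^{-s}$. The constant $f_C(0)$ goes into the threshold of the sink whenever $|f_C(0)|\le 2^{poly(n)}$. The wording of the original definition needs two small corrections, which are built into Definition 1.1. Section 4 shows that both are forced and that the original proof already relies on them.

Section 1.1 states the result and compares the two proofs. Section 2 deals with polynomials, and section 3 completes the proof.

### 1.1 The equivalence theorem.

**Theorem 1.1** (DasGupta and Schnitger) *Any two of the following gate functions are equivalent:*

- *the standard sigmoid $\sigma(x)=1/(1+e^{-x})$,*
- *a non-polynomial rational function,*
- *$x^\alpha$ for real $\alpha\notin\{0,1,2,\dots\}$,*
- *$\log_b x$ for $b>1$,*
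- *$e^x$.*

Behind this stands their general theorem that every "powerful" class simulates splines (Theorem 3.1). We keep their plan of building polynomials, then a threshold, then splines. We also keep their idea of summing over geometric scales and sharpening the result by a polynomial. Geometric scales go back to (Newman, 1964). The simplifications are as follows.

- **The threshold.** The original proof approximates an improper integral by a Riemann sum with $s^6$ nodes in ratio $1+s^{-4}$. It estimates the discretization error and both ends of the integral, and then applies two rounds of powering. We use $O(s)$ terms in a fixed ratio, and the sum need not approximate anything. A single term bounds it from below, and two geometric series bound it from above.
- **Polynomials.** The original proof uses Tchebycheff systems, a generalized Vandermonde system whose solution must be bounded, and a further change of basis. We use one explicit identity.

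The original paper asserts without proof that the listed functions are suitable and have efficient spline approximations. We verify what is needed of both assertions.

The tools are familiar. Two-sided bounds on sums of dilates occur in the theory of wavelet frames (Daubechies, 1992). The majority polynomial is a standard amplifier; see for instance (Diakonikolas *et al.*, 2010). Monomials are extracted from a gate by differencing in (Leshno *et al.*, 1993; Mhaskar, 1996; De Ryck *et al.*, 2021). Geometric knots near a singularity are classical (DeVore and Scherer, 1980).

## 2 Easy Functions and Polynomials.

Fix the simulating class $\Gamma$. The objects below come in families with a parameter $n\ge 2$. Implied constants, including those in $poly(n)=n^{O(1)}$, are uniform over each family. A number is *moderate* if its absolute value is at most $2^{poly(n)}$.

**Definition 2.1** *A function $f:\mathcal R\to\mathcal R$ is easy if the following hold on $[-2^N,2^N]$ for every $N\ge n$.*

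(i) *Both $|f|$ and the Lipschitz constant of $f$ are at most $2^{poly(N)}$.*

(ii) *A $\Gamma$-circuit of constant depth, size $poly(N)$ and Lipschitz-bound $2^{poly(N)}$ approximates $f$ within $2^{-N}$.*

Affine functions with moderate coefficients are easy. The next lemma contains all the error propagation we need.

**Lemma 2.1**

(a) *Let $C$ be a circuit of size $poly(n)$ and depth $d$ with easy gates. Suppose that its weights, its thresholds and, on a given domain, its gate inputs are moderate. Then a $\Gamma$-circuit of size $poly(n)$, depth $O(d)$ and moderate Lipschitz-bound approximates $f_C$ within $2^{-n}$ on that domain.*

(b) *A composition of two easy functions is easy. So is a linear combination of $poly(n)$ easy functions with moderate coefficients.*

(c) *Let $f$ satisfy (i). Suppose that, for each $N\ge n$, it is within $poly(N)2^{-N}$ on $[-2^N,2^N]$ of a function that is easy with parameter $N$. Then $f$ is easy.*

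**Proof.** (a) Let the gate inputs be bounded by $2^M-1$, where $n\le M\le poly(n)$. Let $L\ge2$ be a moderate bound on the size, the weights, and the Lipschitz constants of the gates on $[-2^M,2^M]$. Choose $N=poly(n)$ with $N\ge M$ and $L^{4d}2^{-N}\le2^{-n}$, and replace each gate by its circuit from (ii).

Let $e_i$ be the largest resulting error in $s_v$ over the vertices of depth at most $i$. Then $e_1=0$, and $e_{i+1}\le L^2(Le_i+2^{-N})$ as long as $e_i\le1$. By induction $e_i\le L^{4i}2^{-N}\le 2^{-n}$ for $i\le d$. In particular, each inserted circuit receives only inputs for which its guarantees hold.

Finally, merge the affine sinks of the inserted circuits into their successors. Each new weight or threshold is a sum of at most $2^{poly(n)}$ products of $poly(n)$ moderate numbers, so it is moderate.

(b) These operations preserve (i). For (ii), apply (a) with parameter $N$ and domain $[-2^N,2^N]$.

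(c) Use the hypothesis with a large constant multiple of $N$, and apply the triangle inequality. ♠

**Definition 2.2** *A function $\gamma$ is suitable if it is analytic near some real $\beta$ and, for each $n\ge2$, there is $K$ with $n\le K\le poly(n)$ and $|\gamma^{(K)}(\beta)|\ge2^{-poly(n)}$.*

**Proposition 2.1** *Let $\Gamma$ contain a suitable function $\gamma$. Then polynomials of degree $poly(n)$ with moderate coefficients are easy, and a product of two easy functions is easy.*

**Proof.** By Lemma 2.1 (b) and $4fg=(f+g)^2-(f-g)^2$, it suffices to treat $x^j$ for $j\le poly(n)$. Take $K$ with $j\le K\le poly(n)$ and $|\gamma^{(K)}(\beta)|\ge 2^{-poly(n)}$. Write
$$\Delta_t\gamma(y)=\gamma(y+t)-\gamma(y)=t\int_0^1\gamma'(y+ut)\,du.$$
For $|x|\le2^N$ and small $\eta>0$, applying this $K$ times and using the mean value theorem gives
$$\Delta_{\eta x}^{\,j}\,\Delta_\eta^{K-j}\gamma(\beta)=\eta^Kx^j\,\gamma^{(K)}(\xi),\qquad |\xi-\beta|\le K\eta2^N. \tag{1}$$
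The left side combines at most $(K+1)^2$ gates $\gamma(\beta+i\eta x+l\eta)$, with coefficients bounded by $2^K$. By Cauchy's estimate, $\gamma^{(K+1)}$ is moderate on a fixed neighborhood of $\beta$. Dividing (1) by $\eta^K\gamma^{(K)}(\beta)$ therefore gives $x^j$ with error at most $\eta\,2^{poly(N)}$. A sufficiently small $\eta=2^{-poly(N)}$ yields (ii). ♠

## 3 The equivalence for error $2^{-s}$.

**Definition 3.1** *The class $\Gamma$ is powerful if it contains a suitable function and there is a Lipschitz function $g:[1,\infty)\to\mathcal R$ such that*

- *$g$ is not identically zero and $g(x)=O(1/x)$,*
- *$g$ can be approximated as in (ii) on every interval $[1,2^N]$.*

**Remark 3.1** Definitions 2.2 and 3.1 ask less than their namesakes in (DasGupta and Schnitger, 1992). There, the $i$-th Taylor coefficient of a suitable function is rational with denominator at most $2^{ki}$, and some coefficient with index in $[i,i^k]$ is non-zero. This implies Definition 2.2.

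Their $g$ satisfies, among other conditions, $|g(x)-g(x+\varepsilon)|=O(\varepsilon/x^2)$ and $0<\int_0^\infty g(1+u^2)du<\infty$. Such a $g$ is Lipschitz and not identically zero. It varies by $O(1/x)$ on $[x,2x]$, and hence, summing over doublings, by $O(1/x)$ on $[x,\infty)$. Its limit at infinity is $0$ because the integral is finite. Thus $g(x)=O(1/x)$.

The following lemma is the heart of the proof.

**Lemma 3.1** *If $\Gamma$ is powerful, then $x_+=\max(x,0)$ is easy.*

**Proof.** The function $g(1+u^2)$ is easy: feed the circuit for $g$ with an approximation of $1+u^2$, raised by its error bound so that it stays in $[1,\infty)$. Hence the odd function
$$\varphi(u)=u\,g(1+u^2)^2$$
is easy. For some constant $B$ we have $0\le\varphi(u)\le B\min(u,1/u)$ for all $u>0$. By continuity, $\varphi\ge c>0$ on some interval $[a,\rho a]$ with $a>0$ and $\rho>1$.

Choose $J=O(N)$ so that every $x\in[2^{-N},2^N]$ has $\rho^jx\in[a,\rho a]$ for some $|j|\le J$. Set $A=2B\rho/(\rho-1)$ and
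$$S(x)=\frac1A\sum_{|j|\le J}\varphi(\rho^jx).$$
For $x>0$, the terms with $\rho^jx\le1$ are dominated by a geometric series with sum $A/2$, and so are the remaining terms. No term is negative, and for $x\in[2^{-N},2^N]$ one term is at least $c$. So $S$ is odd, $|S|\le 1$ everywhere, and
$$S(x)\ge\delta:=c/A\qquad\text{for }2^{-N}\le x\le2^N.$$

Now regard $S(x)$ as the bias of a coin, and take the majority of an odd number $r$ of tosses. That is, let
$$\mu(y)=\sum_{i>r/2}\binom ri\Big(\frac{1+y}2\Big)^i\Big(\frac{1-y}2\Big)^{r-i}.$$
This polynomial maps $[-1,1]$ into $[0,1]$, and its coefficients are bounded by $2^r$. For $0\le y\le1$, each of the at most $2^r$ losing outcomes has probability at most $((1-y^2)/4)^{r/2}$. Hence
$$\mu(-y)=1-\mu(y)\le(1-y^2)^{r/2}.$$
Choose $r=O(N)$ with $(1-\delta^2)^{r/2}\le4^{-N}$. Then
$$|\,x\,\mu(S(x))-x_+|\le2^{-N}\qquad\text{for }|x|\le2^N, \tag{2}$$
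since the error is at most $4^{-N}|x|$ if $|x|\ge2^{-N}$, and at most $|x|$ otherwise. The function $x\,\mu(S(x))$ is easy with parameter $N$, so Lemma 2.1 (c) applies. ♠

**Remark 3.2** For $g(x)=1/x$, the function $2x\,\mu(S(x))-x$ is rational of degree $O(N^2)$. By (2), rational functions of degree $q$ therefore approximate $|x|$ on $[-1,1]$ with error $2^{-\Omega(\sqrt q)}$. This is the rate of (Newman, 1964), up to the constant in the exponent.

We can treat splines and the gates of Theorem 1.1 together.

**Definition 3.2** *A gate function $\gamma$ is tame if the following holds for all $N\ge2$. Every compact interval of length at most $2^{N+1}$ on which $\gamma$ is $2^N$-Lipschitz can be cut into $poly(N)$ pieces, on each of which $\gamma$ is within $2^{-N}$ of a polynomial of degree $poly(N)$.*

**Theorem 3.1** *A powerful class simulates splines, and it simulates every tame gate function.*

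**Proof.** For $I=[a,b]$ let
$$\pi_I(x)=a+(x-a)_+-(x-b)_+$$
be the point of $I$ nearest to $x$. By Lemma 3.1, $\pi_I$ is easy when $a$ and $b$ are moderate.

Let $C$ be the circuit to be simulated, as in Definition 1.1. By induction on depth, each $s_v$ is continuous, so its range is a compact interval $I_v$. Put $c_v=s_v(0)$ and
$$h_v(t)=\gamma_v(\pi_{I_v}(c_v+t))-\gamma_v(c_v).$$
Replacing each $\gamma_v$ by $h_v$ and each threshold by $0$ gives a circuit for $f_C-f_C(0)$. Each $h_v$ vanishes at $0$ and is $2^n$-Lipschitz on all of $\mathcal R$. So $h_v$ satisfies (i), and the new gate inputs are bounded by $m\,2^{O(nd)}$, which is moderate. By Lemma 2.1 (a), it remains to show that $h=h_v$ is easy.

Let $N\ge n$. Since $\gamma_v$ is a spline gate or tame, we can cut $[-2^N,2^N]$ into $poly(N)$ pieces $P_j=[a_{j-1},a_j]$, with $h$ within $2^{-N}$ on $P_j$ of a polynomial $p_j$ of degree $poly(N)$.

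We may assume that the coefficients of $p_j$ are bounded by $2^{poly(N)}$. On a piece shorter than $4^{-N}$, take the constant $h(a_j)$. On any other piece the bound follows from $|p_j|\le4^N+1$ by Lagrange's interpolation formula with equally spaced nodes.

For $|t|\le 2^N$ we have the telescoping sum
$$h(t)=h(a_0)+\sum_j\big(h(\pi_{P_j}(t))-h(a_{j-1})\big).$$
Replace each $h\circ\pi_{P_j}$ by $p_j\circ\pi_{P_j}$. This changes the sum by at most $poly(N)2^{-N}$, and the result is easy with parameter $N$. Lemma 2.1 (c) finishes the proof. ♠

**Proof of Theorem 1.1.** By Theorem 3.1 it suffices to check that each listed $\gamma$ is suitable, provides a function $g$, and is tame.

*Suitability.* For $e^x$ at $0$, and for $\log_bx$ and $x^\alpha$ at $1$, the $K$-th derivatives are $1$, $\pm(K-1)!/\ln b$ and $\alpha(\alpha-1)\cdots(\alpha-K+1)$. Each has absolute value at least $2^{-O(K)}$.

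Next, $\sigma(x)=\frac12+\frac12\tanh\frac x2$. Up to sign, the odd derivatives of $\tanh$ at $0$ are those of $\tan$, and these are positive integers because $\tan'=1+\tan^2$. So $|\sigma^{(K)}(0)|\ge2^{-K-1}$ for odd $K$.

Finally, expand a non-polynomial rational function at a real point that is not a pole. Its reduced denominator has some degree $r\ge1$ and gives a linear recurrence for the Taylor coefficients $a_j$. The first and last coefficients of this recurrence are non-zero. So for large $j$ the vectors $u_j=(a_j,\dots,a_{j+r-1})$ obey $u_{j+1}=Tu_j$ with a fixed invertible matrix $T$. They are non-zero because $\gamma$ is not a polynomial, and hence $\|u_j\|\ge2^{-O(j)}$.

*The function $g$.* For $\sigma$ and $e^x$ take $g(x)=\gamma(-x)$. In the other cases there are constants $k$ and $x_0>0$ such that, on $[x_0,\infty)$, the derivative $\gamma^{(k)}$ has no zero and both $\gamma^{(k)}$ and $\gamma^{(k+1)}$ are $O(1/x)$. Take
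$$g(x)=\Delta_1^k\gamma(x_0+x).$$
As in (1), $g(x)$ and $g'(x)$ are values of $\gamma^{(k)}$ and $\gamma^{(k+1)}$ on $[x_0+x,\,x_0+x+k]$. So $g$ is non-zero, Lipschitz and $O(1/x)$. In every case a circuit of constant size computes $g$ exactly, with Lipschitz-bound $2^{O(N)}$ on $[1,2^N]$.

*Tameness.* We first find a finite non-empty set $Z$ of complex numbers with the following property. Around each real $a\notin Z$ in its domain, $\gamma$ continues analytically to the disc $|z-a|\le\frac12\mathrm{dist}(a,Z)$, and on this disc
$$|\gamma'(z)|=O(1+|\gamma'(a)|^2). \tag{3}$$

- For rational functions, roots and logarithms, $|\gamma'(z)|=c\prod_{\zeta\in Z}|z-\zeta|^{e_\zeta}$ with real exponents $e_\zeta$, where $Z$ consists of the zeros and singularities of $\gamma'$. On the disc, each $|z-\zeta|$ is within a factor $2$ of $|a-\zeta|$.
- For $e^x$ take $Z=\{0\}$. On the disc, $\mathrm{Re}\,z\le\max(0,2a)$.
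- For $\sigma$ take $Z=\{0\}$. A point $z=u+iv$ of the disc has $|v|\le|u|$, so $1/|\sigma'(z)|=2(\cosh u+\cos v)\ge4$.

Now take an interval as in Definition 3.2, and cut it at the points $\mathrm{Re}\,\zeta\pm2^j$ with $\zeta\in Z$ and integer $j\ge-2N$. Since its length is at most $2^{N+1}$, this produces $O(N)$ pieces. On a piece contained in some $[\mathrm{Re}\,\zeta-4^{-N},\mathrm{Re}\,\zeta+4^{-N}]$, the function $\gamma$ is within $2^{-N}$ of its value at the midpoint.

Consider any other piece, with length $\ell$ and midpoint $a$. For each $\zeta$ there is a $j$ such that $2^j\le|x-\mathrm{Re}\,\zeta|\le2^{j+1}$ throughout the piece. Thus $|a-\zeta|\ge2^j+\ell/2\ge3\ell/2$. By (3) and $|\gamma'(a)|\le2^N$, we get $|\gamma(z)-\gamma(a)|\le2^{O(N)}$ for $|z-a|\le3\ell/4$. By Cauchy's estimate, the Taylor term of order $i\ge1$ at $a$ is at most $2^{O(N)}(2/3)^i$ on the piece. So a Taylor polynomial of degree $O(N)$ has error at most $2^{-N}$. ♠

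**Remark 3.3** The proof of Theorem 3.1 uses only that polynomials and $x_+$ are easy. This is immediate when the simulating circuits are spline circuits, padded with idle gates to meet their degree and coefficient bounds. So the gates of Theorem 1.1 are also equivalent to splines.

Part (b) of the original Theorem 3.1 assumes, in place of tameness, that each gate is approximated within $2^{-N}$ on $[-2^N,2^N]$ by a spline circuit of size $N$ and constant depth. Such a circuit has values and Lipschitz-bound at most $2^{poly(N)}$. If gate inputs are moderate, as the original proof takes them to be, composing it with $\pi_{I_v}$ shows that $h_v$ is easy for splines. Lemma 2.1 (a) then gives that converse as well.

## 4 On the Notion of Simulation.

This section is not needed for the proofs. It explains how Definition 1.1 relates to the original wording.

**The error.** The original definition asks that a $2^s$-Lipschitz target within $2^{-s}$ of $f_C$ be within the same $2^{-s}$ of $f_D$. The original proof bounds $|f_C-f_D|$, as ours does. Taking $n=s^c$ for any constant $c$, we get a total error of $2^{-s}+2^{-s^c}$.

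The second term cannot be dropped. For $s\ge3$, the target $f(x)=e^x+2^{-s}\cos(2^s\pi x)$ is $2^s$-Lipschitz and within $2^{-s}$ of a single exponential gate. A $\{1/x\}$-circuit of constant depth and size $poly(s)$ computes a rational function $P/Q$ of degree $poly(s)$. If $|P/Q-f|\le2^{-s}$ on $[-1,1]$, then $P/Q-e^x$ is alternately non-negative and non-positive at the multiples of $2^{-s}$, so it has at least $2^s$ zeros. But by Rolle's theorem $P-Qe^x$ has at most $\deg P+\deg Q+1$ zeros.

**Large values.** The original proof takes all the sums $s_v(x)$ to be bounded by $2^{O(s^2)}$. In that case $f_C(0)$ is moderate and goes into the sink. Our limit on $m$ is then unnecessary too, since it served only to bound these sums.

For the gates of Theorem 1.1 with $m\le2^s$, this bound is automatic unless some gate has constant input. Indeed, each listed function satisfies $|\gamma(x)|=O\big((1+|x|)(1+|\gamma'(x)|)\big)$, and $|\gamma'|\le2^s$ inside each interval $I_v$. So values grow by a factor of at most $2^{O(s)}$ per layer.

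In general, however, the constant $f_C(0)$ must be set aside. An exponential gate with weight $0$ and threshold $-2^s$ outputs $\exp(2^s)$, whereas every admissible $\{\sigma\}$-circuit has a moderate value at $0$.

## 5 Conclusions and open Problems.

The equivalence theorem rests on two formulas. Identity (1) turns local smoothness into polynomials, and estimate (2) turns polynomials and one decaying function into $x_+$. Because a constant bias suffices for the majority vote, the shape of the decaying function plays no role.

We have made no attempt to optimize the simulation, and we leave two questions.

- For a given pair of gates from Theorem 1.1, what is the smallest possible factor of increase in depth?
- If depth may grow only by a constant factor, what is the smallest possible exponent for the size?
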